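# A Stein Effect for the Change-of-Variance Curve

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the change-of-variance curve (CVC) of location M-estimators with odd scores at the $p$-variate normal distribution with known scatter, using the $p$-th root of the generalized variance. On the line its supremum $\kappa^*$ is at least 2, whereas discarding the contamination would give the value 1. We prove that for $p\ge2$ the infimum of $\kappa^*$ is 1, and that it is attained if and only if $p\ge3$. For $p\ge2$ a finite $\kappa^*$ no longer implies bounded influence, and no Huber estimator is optimal. For every attainable bound on $\kappa^*$ we find the unique estimator with the smallest asymptotic mean squared error. When $\kappa^*=1$ its score is a James–Stein shrinkage term. Given $m$ normal observations and any number of independent outliers, spherically symmetric about the same centre, this last estimator has at most $1+O(m^{-1/4})$ times its asymptotic mean squared error for $m$ clean observations.

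## 1. Introduction and Definitions

In 1981, P. Rousseeuw used the change-of-variance curve (CVC), a notion due to F. Hampel, to measure how the asymptotic variance of a location M-estimator reacts to contamination. He showed that a CVC which is bounded above forces a bounded influence curve. He also showed that the estimators of Huber (1964) are the most efficient ones under any bound $k>2$ on the supremum $\kappa^*$ of the CVC. The value 2 belongs to the median and cannot be improved (Rousseeuw, 1982).

The theory was carried over to redescending estimators by Hampel, Rousseeuw and Ronchetti (1981), to regression by Ronchetti and Rousseeuw (1985), and to scale under general contamination by Genton and Rousseeuw (1995). In regression it again leads to the optimal bounded-influence estimators. In all these problems the residual is a scalar.

An outlier which is recognized and thrown away costs one observation, and this corresponds to the value 1 of the CVC. So on the line every M-estimator has outliers which cost at least twice their removal. We ask whether this factor 2 is a law of M-estimation or a peculiarity of scalar residuals.

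It turns out to be a peculiarity, and so are both theorems of Rousseeuw (1981). Sect. 2 shows that for $p\ge2$ the CVC no longer controls the supremum of the influence curve. In Sect. 3 we determine the optimal estimators for all $p\ge2$, with no equivariance under rotations required of their competitors, and we find that $\kappa^*=1$ is possible exactly when $p\ge3$. Sect. 4 gives this infinitesimal property a finite-sample counterpart.

The explanation is that the CVC involves the expression $|\psi|^2-2\operatorname{div}\psi$ from the unbiased risk estimate of C. Stein (1981), whose dependence on the dimension is well known (Brown, 1988). A link between that expression and Huber's minimax theory was used by Bickel (1983). The Bessel functions below occur in the restricted-risk Bayes rules of Berger (1982) and Chen (1988), and in the least informative spherical distributions of Huber (1981, Sect. 8.10); see also Collins and Wiens (1985). Formulas for the change of the covariance matrix of a general M-estimator are also known (see Avella-Medina, 2019, Appendix C). We have not found the extremal problems for the CVC of multivariate location treated before. Their side condition depends on the unknown covariance matrix of the estimator itself.

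Throughout, $\Phi$ is the standard normal distribution on $\mathbb R^p$, $X$ has distribution $\Phi$, and $R=|X|$. A function of $x\in\mathbb R^p$ or of $r>0$ under the sign $E$ is evaluated at $X$ or at $R$. The class $\Psi_p$ consists of the scores $\psi:\mathbb R^p\to\mathbb R^p$ such that:

(i) $\psi$ is continuous and odd, and has a locally integrable weak derivative $D\psi$;

(ii) $E(|\psi|^2+\|D\psi\|)<\infty$;

(iii) $B=E\,D\psi$ is nonsingular.

Integration by parts gives $B=E\,\psi X^{\mathsf T}$, so $A=E\,\psi\psi^{\mathsf T}$ is positive definite. The influence curve, the gross-error sensitivity and the asymptotic covariance matrix at $\Phi$ are

$$\Omega=B^{-1}\psi,\qquad \gamma^*(\psi)=\sup_x|\Omega(x)|,\qquad V=E\,\Omega\Omega^{\mathsf T}.$$

Scores with the same $\Omega$ define the same estimator and are called *equivalent*. Accuracy is measured by $v(\psi)=\operatorname{tr}V/p$, so that $1/v(\psi)$ is the efficiency.

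At the distribution $(1-\varepsilon)\Phi+\frac\varepsilon2(\delta_x+\delta_{-x})$ the covariance formula becomes $V_\varepsilon=B_\varepsilon^{-1}A_\varepsilon B_\varepsilon^{-\mathsf T}$, where $A_\varepsilon=(1-\varepsilon)A+\varepsilon\psi(x)\psi(x)^{\mathsf T}$ and $B_\varepsilon=(1-\varepsilon)B+\varepsilon D\psi(x)$.

**Definition 1.** The CVC of $\psi\in\Psi_p$ is given, for almost every $x$, by

$$\Xi(\psi,x)=\frac1p\,\frac{\partial}{\partial\varepsilon}\big[\log\det V_\varepsilon\big]_{\varepsilon=0}
=1+\frac1p\big(\Omega^{\mathsf T}V^{-1}\Omega-2\operatorname{div}\Omega\big)(x).\tag{1.1}$$

**Definition 2.** The change-of-variance sensitivity is $\kappa^*(\psi)=\operatorname{ess\,sup}_x\Xi(\psi,x)$. We call $\psi$ *V-robust* if $\kappa^*(\psi)<\infty$, and *B-robust* if $\gamma^*(\psi)<\infty$.

For $p=1$ these are Rousseeuw's notions. In general $\kappa^*$ is the analogue of the standardized sensitivity of Ronchetti and Rousseeuw (1985), taken per coordinate. Other scalar summaries of $V_\varepsilon$ are discussed in the final remarks. If $\psi$ vanishes near $x$, then $V_\varepsilon=V/(1-\varepsilon)$ and $\Xi(\psi,x)=1$, which is the cost of removal mentioned above.

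The *radial* score with profile $g$ is $\psi[g](x)=g(|x|)\,x/|x|$. For this score $|\psi|^2-2\operatorname{div}\psi$ equals

$$Lg=g^2-2g'-2(p-1)g/r .$$

We call $g$ *balanced*, with constant $J$, if $Eg^2=E\,Rg=J>0$. Every radial score in $\Psi_p$ has a balanced multiple. For a balanced profile,

$$V=(p/J)I,\qquad \Omega=(p/J)\psi[g],\qquad \Xi=1+Lg/J.\tag{1.2}$$

## 2. V-robustness and B-robustness

Let $K_\nu$ be the modified Bessel function of the second kind, and put

$$e_a(r)=a\,\frac{K_{p/2}(ar/2)}{K_{p/2-1}(ar/2)}\quad(a>0),\qquad e_0(r)=\frac{2(p-2)_+}{r}.$$

For instance, $e_a=a$ when $p=1$, and $e_a=a+2/r$ when $p=3$. For $a>0$ we have $e_a=-2u'/u$, where $u=r^{1-p/2}K_{p/2-1}(ar/2)$ solves $u''+(p-1)u'/r=a^2u/4$. Hence $Le_a=a^2$, and a direct calculation gives the same for $a=0$. In all cases $e_a(r)\to a$ as $r\to\infty$.

Suppose that $p\ge2$ and $a>0$, or that $p\ge3$ and $a=0$. Then $e_a>a$. As $r\to0$, $e_a(r)$ is asymptotic to $2(p-2)/r$ if $p\ge3$, and to $2/(r\log(1/r))$ if $p=2$. Thus $e_a(r)\to\infty$ while $r^{p-1}e_a(r)\to0$. Integrating the derivative of $r^{p-1}e_a(r)\exp(-r^2/2)$ over $(0,\infty)$ then gives

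$$E\,e_a^2=a^2+2E\,Re_a.\tag{2.1}$$

The first lemma is a Riccati comparison of a classical kind. It extends the blow-up argument in Theorem 1 of Rousseeuw (1981).

**Lemma 1.** (a) *Let $g$ be locally absolutely continuous on $(0,\infty)$, with $Lg\le\lambda$ almost everywhere. Then $\lambda\ge0$ and $g\le e_{\sqrt\lambda}$.*

(b) *The function $e_a$ is nonincreasing, and $e_a(r)\le a+2(p-1)/r$.*

(c) *If $h\ge0$ is nondecreasing and locally Lipschitz, then $L\min(h,e_a)\le a^2$ almost everywhere.*

*Proof.* (a) If $\lambda<0$, then $2g'\ge(g^2+|\lambda|)/2$ for large $r$. The bounded function $\arctan(g/|\lambda|^{1/2})$ would then have derivative at least $|\lambda|^{1/2}/4$ on a half-line, which is impossible.

Now let $\lambda=a^2$, and suppose that $d=g-e_a$ is positive at some $r_0$. From $Lg\le Le_a$ we get

$$d'\ge \tfrac12d^2+\big(e_a-(p-1)/r\big)d .$$

Put $W(r)=\exp\int_{r_0}^r(e_a(s)-(p-1)/s)\,ds$ and $y=d/W$. Then $y'\ge Wy^2/2$. Hence $y$ stays positive on $[r_0,\infty)$, and

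$$0<1/y(r)\le 1/y(r_0)-\tfrac12\int_{r_0}^rW .$$

But $\int^\infty W=\infty$. Indeed, $W$ grows exponentially if $a>0$. If $a=0$, it is constant for $p=1$ and proportional to $r^{p-3}$ for $p\ge2$. This contradiction proves (a).

(b) For $s>0$ the function $g(r)=e_a(r+s)$ satisfies $Lg\le a^2$, so $g\le e_a$ by (a). Hence $e_a'\le0$, and

$$e_a^2-2(p-1)e_a/r=a^2+2e_a'\le a^2.\tag{2.2}$$

The stated bound follows from (2.2).

(c) Put $g=\min(h,e_a)$. Almost everywhere on $\{g=e_a\}$ we have $Lg=a^2$. Elsewhere $g'\ge0$, so $Lg\le g^2-2(p-1)g/r$. The right side is a convex function of the value $g\in[0,e_a(r)]$, and by (2.2) it is at most $a^2$ at both endpoints. ∎

The second lemma reduces an arbitrary score to a profile, even when $V$ is not a multiple of $I$. We write $\langle\cdot\rangle$ for the average over unit vectors $\omega$.

**Lemma 2.** *Let $\psi\in\Psi_p$ satisfy $\kappa^*(\psi)\le k$. Put $v=v(\psi)$, $J=p/v$ and $g(r)=\langle\omega^{\mathsf T}\Omega(r\omega)\rangle/v$. Then $g$ is locally absolutely continuous on $(0,\infty)$, and*

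$$Lg\le(k-1)J,\qquad g\le\gamma^*(\psi)J/p,\qquad E\,Rg=J,\qquad Eg^2\le J.$$

*If $Eg^2=J$, then $\psi$ is equivalent to $\psi[g]$.*

*Proof.* The divergence theorem shows that $g$ is locally absolutely continuous, with $g'+(p-1)g/r=\langle\operatorname{div}\Omega(r\omega)\rangle/v$. Put $q(r)=\langle(\Omega^{\mathsf T}V^{-1}\Omega)(r\omega)\rangle/v$. Since $\langle\omega^{\mathsf T}V\omega\rangle=v$, expanding the square gives

$$q(r)-g^2(r)=\frac1v\big\langle|V^{-1/2}(\Omega(r\omega)-g(r)V\omega)|^2\big\rangle\ge0.\tag{2.3}$$

Averaging (1.1) over spheres now yields $Lg\le(k-1)J$. The bound involving $\gamma^*$ is immediate. From $E\,\Omega X^{\mathsf T}=I$ we get $E\,Rg=J$, and from the definition of $V$ we get $Eg^2\le Eq=J$.

If $Eg^2=J$, then (2.3) and continuity give $\Omega(r\omega)=g(r)V\omega$. Hence $I=E\,\Omega X^{\mathsf T}=(J/p)V$, so that $\Omega=v\psi[g]$. ∎

**Theorem 1.** *For $p\ge2$, V-robustness does not imply B-robustness. More precisely, let $\chi\in\Psi_p$ be radial, bounded and Lipschitz, and let $\varepsilon>0$. Then some $\psi\in\Psi_p$ satisfies*

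$$\kappa^*(\psi)\le\kappa^*(\chi)+\varepsilon,\qquad v(\psi)\le v(\chi)+\varepsilon,\qquad\gamma^*(\psi)=\infty .$$

*Proof.* For integers $j\ge e_1(1)$, let $h_j(r)=\min(jr,e_1(r))$ on $(0,1]$ and $h_j(r)=e_1(1)(2-r)_+$ on $[1,\infty)$. By Lemma 1(c), $Lh_j\le C$ for a positive constant $C$ independent of $j$. Since $e_1(0+)=\infty$, we have $\sup h_j\to\infty$.

Place a translate of $\psi[h_j]$ at each of the $2p$ points of the coordinate axes at distance $z_j$ from the origin. Let $\xi$ be the sum of all these translates. Choose $z_j$ to increase so fast that the supports are disjoint and $E(|\xi|^2+\|D\xi\|)<\infty$. Then $\xi$ is unbounded and $|\xi|^2-2\operatorname{div}\xi\le C$.

We may take $\chi$ balanced, with constant $J$. Put $\psi=\chi+\delta^2\xi$, where $0<\delta\le1$. This score commutes with all signed permutations of the coordinates. It is therefore odd, with $A=(\alpha_1/p)I$ and $B=(\alpha_2/p)I$, and $\alpha_1,\alpha_2\to J$ as $\delta\to0$. In particular $v(\psi)\to v(\chi)$.

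We have $|\psi|^2\le(1+\delta)|\chi|^2+2\delta^3|\xi|^2$. As soon as $2\delta/\alpha_1\le1/\alpha_2$, it follows that

$$\Xi(\psi,\cdot)=1+\frac{|\psi|^2}{\alpha_1}-\frac{2\operatorname{div}\psi}{\alpha_2}
\le1+\frac{(1+\delta)|\chi|^2}{\alpha_1}-\frac{2\operatorname{div}\chi}{\alpha_2}+\frac{C\delta^2}{\alpha_2}.$$

The right side converges uniformly to $\Xi(\chi,\cdot)$, while $\gamma^*(\psi)=\infty$ for every small $\delta>0$. ∎

Two weaker implications survive. The second says that the peaks of $\Omega$ must be narrow, so that a diffuse cluster of outliers has bounded influence wherever it is placed.

**Proposition.** *Let $\psi\in\Psi_p$ satisfy $\kappa^*(\psi)\le k<\infty$, and put $v=v(\psi)$.*

(a) *If $\psi$ is radial with a nonnegative profile, then $|\Omega(x)|\le v\,e_a(|x|)$ with $a^2=p(k-1)/v$, and $\psi$ is B-robust.*

(b) *For any such $\psi$, radial or not, and any $H=N(z,\sigma^2I)$,*

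$$\Big(\int\Omega^{\mathsf T}V^{-1}\Omega\,dH\Big)^{1/2}\le\sqrt{p(k-1)}+2\sqrt{pv}/\sigma .$$

*Proof.* Lemmas 1 and 2 give $k\ge1$ and the bound in (a). Boundedness near the origin comes from continuity.

For (b), let $f$ be smooth with compact support and $\int f^2\le1$. Put $s^2=\int\Omega^{\mathsf T}V^{-1}\Omega f^2$ and $t^2=\int\nabla f^{\mathsf T}V\nabla f$, with $s,t\ge0$. Multiplying (1.1) by $f^2$ and integrating by parts gives $s^2\le p(k-1)+4st$. Hence $s\le\sqrt{p(k-1)}+4t$. Now let $f$ run through smooth truncations of the square root of the density of $H$. Then $t^2\to pv/(4\sigma^2)$, and Fatou's lemma applies. ∎

## 3. Optimal V-robustness

We now minimize $v(\psi)$ over $\Psi_p$ under a bound on $\kappa^*$. By Theorem 1 a bound on $\gamma^*$ is a separate requirement, and we allow for it from the start. The least squares device in the next proof is the one used in Theorem 2 of Rousseeuw (1981).

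**Lemma 3.** *Let $a\ge0$, $0<\beta<\infty$ and $0<c\le\infty$. Suppose that $g_0(r)=\min(\beta r,c,e_a(r))$ is balanced with constant $J_0$. Put $k=1+a^2/J_0$ and $\gamma=pc/J_0$. Then $\psi[g_0]$ is, up to equivalence, the only minimizer of $v$ among all $\psi\in\Psi_p$ with $\kappa^*(\psi)\le k$ and $\gamma^*(\psi)\le\gamma$.*

*Proof.* The score $\psi[g_0]$ is bounded and Lipschitz. It satisfies both side conditions by (1.2) and Lemma 1(c).

Let $\psi$ satisfy them too, with $v(\psi)\le p/J_0$. Take $g$ and $J$ from Lemma 2, and put $\tau=J_0/J\le1$. Then

$$L(\tau g)=\tau Lg-\tau(1-\tau)g^2\le a^2,\tag{3.1}$$

so $\tau g\le e_a$ by Lemma 1. Also $\tau g\le c$. Among the numbers not exceeding $\min(c,e_a(r))$, the unique one closest to $\beta r$ is $g_0(r)$. On the other hand, Lemma 2 gives

$$E(\beta R-\tau g)^2\le\beta^2p-2\beta J_0+\tau J_0\le\beta^2p-2\beta J_0+J_0=E(\beta R-g_0)^2 .$$

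Hence $\tau g=g_0$, and both inequalities are equalities. Thus $\tau=1$ and $Eg^2=J$, and the last assertion of Lemma 2 applies. ∎

**Theorem 2.** *Let $p\ge2$ and $k>1$, or let $p\ge3$ and $k=1$. There are constants $a\ge0$ and $\beta>1$ such that*

$$g_k(r)=\min(\beta r,e_a(r))$$

*is balanced with a constant $J$ satisfying $a^2=(k-1)J$. The score $\psi_k=\psi[g_k]$ has $\kappa^*(\psi_k)=k$. Up to equivalence, it is the only minimizer of $v$ among all $\psi\in\Psi_p$ with $\kappa^*(\psi)\le k$.*

*Proof.* For later use, parts 1 and 2 are carried out for any $\gamma\in(p/ER,\infty]$. The present theorem is the case $\gamma=\infty$.

1. For $J>0$ put $a(J)=((k-1)J)^{1/2}$ and
$$F_J=\min\big(\gamma/p,\;e_{a(J)}/J\big).$$
This positive function depends continuously on $J$. It is nonincreasing in $J$, by the identity in (3.1) and Lemma 1(a). It increases to $\gamma/p$ as $J\downarrow0$: for $k>1$ use $e_a>a$, and for $k=1$ use $e_0>0$.

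   By Lemma 1(b), $RF_J\le(a(J)R+2(p-1))/J$. Therefore $E\,RF_J$ is continuous in $J$, exceeds 1 for small $J$, and tends to 0 as $J\to\infty$. Let $J_1$ be the first point at which it equals 1.

2. For $J<J_1$ there is a unique $s(J)\in(0,\infty)$ such that $f_J(r)=\min(s(J)r,F_J(r))$ satisfies $E\,Rf_J=1$. This is because $E\,R\min(sR,F_J)$ is jointly continuous and strictly increasing in $s$. For the same reason $s(J)$ is continuous and nondecreasing, and tends to $\infty$ as $J\uparrow J_1$.

   Hence $Q(J)=J\,Ef_J^2$ is continuous on $(0,J_1)$, with $Q(0+)=0$. By Fatou's lemma,
$$\liminf_{J\uparrow J_1}Q(J)\ge J_1\,EF_{J_1}^2.\tag{3.2}$$
If $Q(J)=1$, then $Jf_J=\min(Js(J)r,\gamma J/p,e_{a(J)})$ is balanced with constant $J$. Lemma 3 then applies with the given $k$ and $\gamma$. So it suffices to show that $Q$ reaches the value 1.

3. Let $\gamma=\infty$ and $a=a(J_1)$. Then $E\,Re_a=J_1$. By (2.1), the right side of (3.2) equals
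$$Ee_a^2/J_1=(a^2+2J_1)/J_1=k+1>1 .$$
This proves existence, optimality and uniqueness. By (1.2) the CVC of $\psi_k$ equals $k$ for large $|x|$. Finally, $\beta\le1$ would give $Eg_k^2<E\,Rg_k$, so $\beta>1$. ∎

The multivariate Huber score, with profile $\min(r,b)$, has $\kappa^*=1+b^2/E\min(R^2,b^2)>2$. For $p\ge2$ a positive constant does not solve $Lg=a^2$ on any interval. So by uniqueness, *no Huber estimator is optimally V-robust when $p\ge2$*.

The scores $\psi_k$ also differ from the minimax scores of Huber (1981, Sect. 8.10), whose profiles are $\min(r,e_a)$ in our notation. Indeed $\beta>1$, and by the identity in (3.1), $L(e_a/\beta)$ is not constant on a half-line.

We can now answer the question of the introduction.

**Theorem 3.** *The infimum of $\kappa^*$ over $\Psi_p$ equals 2 for $p=1$ and equals 1 for $p\ge2$. It is attained if and only if $p\ge3$.*

*Proof.* Lemmas 1(a) and 2 give $\kappa^*\ge1$. If $p=2$ and $\kappa^*=1$, they give $g\le e_0=0$, which contradicts $E\,Rg=J>0$. Theorem 2 supplies the remaining assertions for $p\ge2$.

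The case $p=1$ is due to Rousseeuw (1981, 1982); the median is excluded here by continuity. For completeness, let $\kappa^*\le k$ and apply Lemma 1(a) to all translates of $\Omega/v$. Together with oddness this gives $\Omega^2\le(k-1)v$. Since $E\Omega^2=v$ and $\Omega(0)=0$, we get $k>2$. The Huber scores approach the value 2 as $b\to0$. ∎

**Corollary.** *For $p\ge3$, the most efficient score with $\kappa^*=1$ is equivalent to $x\min(1,b^2/|x|^2)$, where $0<b^2<2(p-2)$ is determined by*

$$b^2\,E\min(R^2,b^2)=2(p-2)\,E\min(R^2,b^4/R^2).\tag{3.3}$$

*Its efficiency is at least $1-(4/p)(2/e)^{p/2}$.*

*Proof.* Here $a=0$, and we put $b^2=2(p-2)/\beta$. Equation (3.3) says that $\min(\beta r,e_0)$ is balanced, so its positive root is unique by Lemma 3. Since $\beta>1$,

$$J=E\min(\beta R^2,2p-4)\ge p-E(R^2-2p+4)_+\ge p-4(2/e)^{p/2}.$$

The last step uses $y_+\le4\exp(y/4-1)$ and $E\exp(R^2/4)=2^{p/2}$. ∎

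This score is the amount which the positive-part James–Stein rule $(1-b^2/|x|^2)_+\,x$ subtracts from $x$. Solving (3.3) numerically gives efficiencies of about $0.62$, $0.83$ and $0.95$ for $p=3$, $4$ and $6$.

Finally we impose both side conditions. Every $\psi\in\Psi_p$ has $\gamma^*(\psi)>p/ER$, because $E\,X^{\mathsf T}\Omega=p$ and $\Omega$ is continuous with $\Omega(0)=0$. Case (a) below therefore covers every possible bound on $\gamma^*$.

**Theorem 4.** *Let $p$ and $k$ be as in Theorem 2, let $a_k$ be the constant $a$ found there, and let $p/ER<\gamma<\infty$. Assume that*

(a) $k\ge2$, *or* (b) $E\big[R\min\big(\gamma,\,v(\psi_k)e_{a_k}(R)\big)\big]>p$.

*Then $v$ has a unique minimizer, up to equivalence, among all $\psi\in\Psi_p$ with $\kappa^*(\psi)\le k$ and $\gamma^*(\psi)\le\gamma$. It is radial, with a profile of the form $\min(\beta r,c,e_a(r))$. Condition* (b) *holds for all $\gamma$ above a threshold which is strictly smaller than $\gamma^*(\psi_k)$.*

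*Proof.* We use parts 1 and 2 of the proof of Theorem 2.

In case (a), put $a=a(J_1)$ and $c=\gamma J_1/p$. If $c\le a$, then $F_{J_1}=\gamma/p$ and $E\,RF_{J_1}>1$, contrary to the choice of $J_1$. Hence $J_1F_{J_1}=\min(c,e_a)>a$. So the right side of (3.2) exceeds $a^2/J_1=k-1\ge1$.

In case (b), put $J=p/v(\psi_k)$. The condition says that $J<J_1$. The profile $g=Jf_J$ satisfies $g\le e_{a_k}$ and $E\,Rg=J$. With $\beta$ the initial slope of $g_k$, we therefore have $E(\beta R-g)^2\ge E(\beta R-g_k)^2$. This means $Eg^2\ge J$, that is, $Q(J)\ge1$.

In both cases $Q$ takes the value 1, as required. For $\gamma=\gamma^*(\psi_k)$ the minimum in (b) is at least $v(\psi_k)g_k$, and strictly larger near the origin. So (b) holds at this $\gamma$, and by continuity also slightly below it. ∎

The solution has a linear, a constant and a descending piece, though one of the last two may be absent. On the line $e_a$ is constant and these two pieces merge. This is why optimal B-robustness and optimal V-robustness lead to the same estimators there.

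## 4. Unlimited Contamination

The score $\psi_1$ redescends, so its estimating equation may have many roots, and a computation with asymptotic variances need not describe the estimator. We show that for spherical contamination it does, uniformly in the number of outliers. Put $\rho(x)=\int_0^{|x|}g_1(r)\,dr$.

**Theorem 5.** *Let $p\ge3$. Let $X_1,\dots,X_n$ be independent, each spherically symmetric about $\theta$, and suppose that at least $m$ of them are $N(\theta,I)$. Let $T$ be a measurable global minimizer of $\sum_i\rho(X_i-t)$. There are constants $C$ and $m_0$, depending only on $p$, such that for all $n\ge m\ge m_0$*

$$E|T-\theta|^2\le(1+Cm^{-1/4})\,\frac{p\,v(\psi_1)}{m}.$$

No moments are required of the outliers, and $T$ does not use $m$. In a related model, where all observations are normal with unknown unequal variances, Compton and Valiant (2023) come within logarithmic factors of essentially the known-variance rate for $p\ge2$. The passage from a likelihood-type ratio to moments in part 2 below is in the spirit of Ibragimov and Has'minskii (1981).

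*Proof.* Take $\theta=0$, and write $\psi=\psi_1$ and $J=p/v(\psi_1)$. In this proof $c$ and $C$ are positive constants which depend only on $p$ and may change from line to line. We have $D\psi=\beta I$ for $|x|<b$. For $|x|>b$, $D\psi$ equals

$$H(x)=\beta b^2|x|^{-2}\big(I-2xx^{\mathsf T}/|x|^2\big),\qquad\text{where }\beta b^2=2(p-2).$$

With $w(x)=1/(1+|x|^2)$ it follows that

$$|\psi|^2\le2\operatorname{div}\psi,\qquad\operatorname{div}\psi\ge cw,\qquad\|D\psi\|\le Cw.\tag{4.1}$$

We shall also use the elementary inequalities

$$w(x)w(t)/2\le w(x-t)\le2w(x)/w(t).\tag{4.2}$$

Let $E'$ denote expectation given the radii $R_i=|X_i|$. Under $E'$ the directions are independent and uniform. Put $S=\sum w(X_i)$, which depends only on the radii.

**1. A mean value inequality.** The function $U=\exp(-\rho/4)$ has a Lipschitz gradient. By (4.1),

$$\Delta U=U(|\psi|^2-4\operatorname{div}\psi)/16\le-cwU .$$

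Fix $r\ge0$ and put $M(t)=\langle U(r\omega-t)/U(r\omega)\rangle$. Then $M$ is radial and $M(0)=1$. By (4.2), $\Delta M(t)\le-cw(r)w(t)M(t)$ almost everywhere. Regard $M$ as a function of $\tau=|t|$ and integrate over the ball of radius $\tau$. This shows first that $M'\le0$, and then that

$$\tau^{p-1}M'(\tau)\le-cw(r)w(\tau)M(\tau)\tau^p/p .$$

Hence $M(t)\le w(t)^{c_1w(r)}$ for some fixed $c_1>0$. The ratio $\Lambda(t)=\prod_iU(X_i-t)/U(X_i)$ therefore satisfies

$$E'\Lambda(t)\le(1+|t|^2)^{-c_1S}.\tag{4.3}$$

**2. Moments of $T$.** Since $T$ maximizes $\Lambda$, we have $\Lambda(T)\ge1$ and $\nabla\Lambda(T)=0$. By (4.1) and (4.2), the Hessian of $\log\Lambda$ at $t$ has norm at most $CS/w(t)$.

Let $s\ge\max(S,1)$, and consider the ball with centre $T$ and radius $(w(T)/s)^{1/2}$. On this ball $w(t)/w(T)$ lies between two positive constants, $\Lambda(t)\ge c$, and $s|T|^2\le2+2s|t|^2$. Integrating over the ball gives

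$$s^2|T|^4\le C\int(1+s|t|^2)^2\big(s/w(t)\big)^{p/2}\Lambda(t)\,dt.\tag{4.4}$$

Put $S_0=\max(1,(p+5)/c_1)$. If $S\ge S_0$, take $s=S$, use (4.3) and substitute $y=S^{1/2}t$. Since $(1+|y|^2/S)^{S}$ increases with $S$,

$$S^2E'|T|^4\le C\int(1+|y|^2)^2(1+|y|^2/S_0)^{-c_1S_0/2}\,dy\le C.\tag{4.5}$$

On the event $S<S_0$ take $s=S_0$, and bound the indicator of this event by $\exp(S_0-S)$. The expectation $E[\Lambda(t)\exp(-S)]$ is a product of $n$ factors, each at most 1 by part 1. The factor of a normal observation is at most $q=E\exp(-w(X))<1$. It is also at most $CU(t)$, because $U$ is comparable to $w^{(p-2)/4}$ and so $U(x-t)\le CU(t)/U(x)$ by (4.2).

Use the second bound for a fixed number of factors, enough to make the integral in (4.4) converge. Use the first bound for the other normal factors. For $m\ge m_0$ this gives

$$E\big[|T|^4;\,S<S_0\big]\le Cq^m.\tag{4.6}$$

**3. Linearization.** Put $\eta=m^{-1/4}$, and take $m_0$ so large that $\eta\le b/4$. Let $H_i=\beta I$ if $R_i\le b-\eta$, and $H_i=H(X_i)$ otherwise. For $|t|\le\eta$ and $|X_i-t|\ne b$ we have, as quadratic forms,

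$$D\psi(X_i-t)\ge H_i-C\eta\,w(X_i)I.\tag{4.7}$$

This is clear if $R_i\le b-\eta$. Otherwise it follows from the smoothness of $H$ when $|X_i-t|>b$, and from $H_i\le(\beta+C\eta)I$ when $|X_i-t|<b$.

Put $d_i=\operatorname{tr}H_i$. From the formulas for $\psi$ and $H$,

$$E'H_i=(d_i/p)I,\qquad cw(X_i)\le d_i\le Cw(X_i),\qquad|\psi(X_i)|^2\le2d_i .$$

Let $d=\sum d_i$, $N=\sum(H_i-E'H_i)$, $Y=\sum\psi(X_i)$ and $\sigma^2=\sum|\psi(X_i)|^2$. Multiply the equation $\sum\psi(X_i-T)=0$ by $T^{\mathsf T}$ and integrate (4.7) along the segment from $0$ to $T$. On the event $|T|\le\eta$ we obtain

$$(d/p)|T|\le|Y|+(\|N\|+C\eta S)|T| .$$

Suppose that $S\ge S_0$. Both $Y$ and $N$ are sums of conditionally independent centred terms, so $E'|Y|^2=\sigma^2$ and $E'\|N\|^4\le CS^2$. Moreover $E'[|T|^2;|T|>\eta]\le\eta^{-2}E'|T|^4$. By (4.5) and the Cauchy–Schwarz inequality,

$$(E'|T|^2)^{1/2}\le\frac{p\sigma}{d}+C\Big(\frac1S+\frac{\eta}{\sqrt S}+\frac1{\eta S}\Big).\tag{4.8}$$

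**4. Removal of the outliers.** Let $G$ be the sum of $2d_i-|\psi(X_i)|^2$ over $m$ of the normal observations. The omitted terms are nonnegative, so

$$d^2\ge\sigma^2(2d-\sigma^2)\ge\sigma^2G,\qquad S\ge cG .$$

The terms of $G$ are independent and bounded. Their mean is at least $J-C\eta$, because $E(2\operatorname{div}\psi-|\psi|^2)=J$ and $d_i=\operatorname{div}\psi(X_i)$ unless $b-\eta<R_i\le b$. By Hoeffding's inequality, $G\ge m(J-C\eta)$ outside an event of probability at most $\exp(-c\sqrt m)$.

When this lower bound holds and $m_0$ is large, we have $S\ge cm\ge S_0$, and (4.8) gives

$$E'|T|^2\le(1+C\eta)\,p^2/(mJ).$$

By (4.5) and (4.6), the exceptional event contributes at most $C\exp(-c\sqrt m)+Cq^{m/2}$ to $E|T|^2$. Since $p^2/J=p\,v(\psi_1)$, the theorem follows. ∎

*Remark 1.* The phenomenon is not tied to the determinant. For real $\nu\ne0$, the logarithmic derivative of $(\operatorname{tr}V_\varepsilon^\nu)^{1/\nu}$ is

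$$1+\big(\Omega^{\mathsf T}V^{\nu-1}\Omega-2\operatorname{div}(V^\nu\Omega)\big)/\operatorname{tr}V^\nu,$$

which agrees with $\Xi$ for radial scores. Apart from its bound involving $\gamma^*$, Lemma 2 holds for this curve with

$$g=p\langle\omega^{\mathsf T}V^\nu\Omega\rangle/\operatorname{tr}V^{\nu+1},\qquad J=p\operatorname{tr}V^\nu/\operatorname{tr}V^{\nu+1}.$$

For the proof one expands $\langle|V^{(\nu-1)/2}(\Omega-gV\omega)|^2\rangle$ in place of (2.3). Hence Theorem 3 is unchanged, and Theorem 2 holds with the same $\psi_k$ for the criterion $\operatorname{tr}V^{\nu+1}/\operatorname{tr}V^\nu$.

For $\nu=-1$ this criterion is the harmonic mean of the eigenvalues of $V$. Under that side condition $\psi_k$ therefore minimizes both $\det V$ and $\operatorname{tr}V$. We have not settled whether it minimizes $\det V$ under the side condition of Definition 2.

*Remark 2.* As with Stein's effect, the gain appears only when coordinates are combined. For a vector $l\ne0$, the logarithmic derivative of $l^{\mathsf T}V_\varepsilon l$ at the point $x+sVl$ is $1+(y^2(s)-2y'(s))/l^{\mathsf T}Vl$, where $y(s)=l^{\mathsf T}\Omega(x+sVl)$. Suppose that it is at most $k$ almost everywhere. Lemma 1 with $p=1$, applied on almost every such line, gives $(l^{\mathsf T}\Omega)^2\le(k-1)l^{\mathsf T}Vl$ by continuity and oddness. As in Theorem 3, this forces $k>2$. So each single linear combination obeys the classical bound in every dimension.
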